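# A Short Proof of the Iteration Bounds for a Class of Large-Update and Small-Update Primal-Dual Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai, Lesaja, Roos, Wang and El Ghami studied primal-dual interior-point algorithms for linear optimization whose kernel function has derivative $t^p-t^{-q}$, with $0\le p\le1$ and $q\ge1$. From the usual centered starting point, they obtained the iteration bounds $O(qn^{\frac{p+q}{q(p+1)}}\log\frac n\epsilon)$ for large updates and $O(q^2\sqrt n\log\frac n\epsilon)$ for small updates. We give a short, self-contained proof of both bounds, for the same algorithm, the same stepsize and the whole parameter range. The main observation is that the kernel function is strongly convex in the variable $t^{(p+1)/2}$. The rest of the proof consists of tangent-line inequalities and one Taylor estimate. It needs neither the inverse functions nor the $n$-dimensional extremal theorems of the earlier analysis.

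**Keywords** Linear optimization · Interior-point methods · Kernel functions · Strong convexity · Complexity

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. These data define the dual pair of linear optimization (LO) problems

$$\text{(P)}\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Their central path consists of the feasible points with $xs=\mu e$ for some $\mu>0$. Here $e$ is the all-one vector, and products, quotients and powers of vectors are componentwise. As in [1], we assume that $x=s=e$ is feasible together with some $y^0$. A standard embedding achieves this [2].

For a strictly feasible point and a target $\mu$, put $v=\sqrt{xs/\mu}$. The deviation of $v$ from $e$ is measured by the *barrier function* $\Psi(v)=\sum_{i=1}^n\psi(v_i)$. Bai et al. [1] chose the *kernel function*

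$$\psi(t)=\frac{t^{p+1}-1}{p+1}+\frac{t^{1-q}-1}{q-1},\qquad t>0,\quad 0\le p\le1,\quad q\ge1, \tag{1}$$

where the second fraction means $-\log t$ if $q=1$. The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{2}$$

Write $\sigma=\|\nabla\Psi(v)\|$, which is $2\delta(v)$ in the notation of [1]. The default stepsize of [1] is

$$\tilde\alpha=\frac1{(p+q)(1+2\sigma)^{1+1/q}}. \tag{3}$$

Figure 1 shows the algorithm. Following [1], we call its output an $\epsilon$-approximate solution, and we count the inner iterations (Step 5).

> **Primal-Dual Algorithm for LO**
>
> Step 1. Choose $\tau\ge1$, $0<\theta<1$ and $0<\epsilon\le n/2$.
>
> Step 2. Start from $x=s=e$, $y=y^0$, $\mu=1$.
>
> Step 3. If $n\mu\le\epsilon$, stop. Otherwise replace $\mu$ by $(1-\theta)\mu$.
>
> Step 4. Compute $v=\sqrt{xs/\mu}$. If $\Psi(v)\le\tau$, go to Step 3.
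>
> Step 5. Solve (2), add $\tilde\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$, and go to Step 4.

**Fig. 1** The algorithm of [1] with its default stepsize

Algorithms of this type go back to Peng, Roos and Terlaky [3–5], whose self-regular kernel functions include the case $p=1$ of (1). In that case $\psi''\ge1$, which gives the convenient inequalities

$$(t-1)^2\le2\psi(t)\le\psi'(t)^2. \tag{4}$$

For $p<1$, both fail when $t$ is large. Bai and Roos [6] treated the case $p=0$, $q=2$, and Bai, El Ghami and Roos [7] developed a general scheme that does not require strong convexity. The analysis in [1] applies that scheme to (1). The bounds of [1] were carried over to linear complementarity problems in [8], and the general scheme in [9, 10]. For a more recent use of the scheme, see [11].

The scheme works with the inverse $\varrho$ of $\psi$ on $[1,\infty)$ and the inverse $\rho$ of $-\psi'/2$ on $(0,1]$. It rests on two extremal theorems about the level sets of $\Psi$:

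$$\sigma\ge\psi'(\varrho(\Psi(v))),\qquad \Psi(\beta v)\le n\psi\big(\beta\varrho(\Psi(v)/n)\big)\quad(\beta\ge1).$$

A further chain of lemmas expresses a safe stepsize through $\rho$, and then both inverse functions must be estimated. In all, Sects. 2 and 3 of [1] contain nineteen numbered statements, eight of which are taken from other papers without proof.

Our aim is to prove the main results of [1], Theorems 4.1 and 4.2, without this machinery. The substitution $z=t^{(p+1)/2}$ turns every function (1) into a multiple of one with $p=1$. Hence (4) holds in the new variable, and short consequences of it replace both extremal theorems. We have not seen this substitution used for that purpose before. The stepsize lemmas reduce to one Taylor estimate, because $1/\tilde\alpha$ bounds $\psi''$ along the whole step. Five short statements suffice, and their proofs quote no earlier result.

Several ingredients are borrowed, although we prove them again. The use of (4), the exponential convexity inequality (6), and the counting of iterations through a power of $\Psi$ come from [3–5]. The Taylor estimate is the textbook descent lemma for gradient methods [12].

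Section 2 carries out the substitution. Section 3 bounds the change of $\Psi$ in Steps 3 and 5, Sect. 4 counts the iterations, and Sect. 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $v_{\max}$ is the largest component of $v$, and

$$r:=p+1\in[1,2],\qquad \gamma:=\frac{p+q}{qr}\in(0,1],\qquad\text{so that}\quad 1-\gamma=\frac pr\Big(1-\frac1q\Big).$$

The constants in the $O$-notation do not depend on $p$, $q$, $n$, $\epsilon$ or the problem data.

## 2 Properties of the Kernel and Barrier Functions

We have $\psi(1)=\psi'(1)=0$ and

$$\psi'(t)=t^p-t^{-q},\qquad \psi''(t)=pt^{p-1}+qt^{-q-1}>0. \tag{5}$$

Thus $\psi$ and $\Psi$ are convex and nonnegative. Since $t\psi'(t)=t^r-t^{1-q}$ is increasing, $\psi$ is also a convex function of $\log t$. Therefore

$$\psi(\sqrt{t_1t_2})\le\tfrac12\big(\psi(t_1)+\psi(t_2)\big),\qquad t_1,t_2>0. \tag{6}$$

The next lemma extends (4) to all $p\in[0,1]$.

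**Lemma 2.1** *For every $t>0$,*

$$(t^{r/2}-1)^2\le r\psi(t)\le t^{1-p}\psi'(t)^2.$$

*Proof* Put $z=t^{r/2}$ and $\phi(z)=\frac r2\psi(t)$. By the chain rule,

$$\phi'(z)=t^{(1-p)/2}\psi'(t)=z-z^{-\bar q},\qquad \bar q:=1+\frac{2(q-1)}r\ge1.$$

So $\phi(1)=\phi'(1)=0$ and $\phi''\ge1$. Expansion at $1$ gives $2\phi(z)\ge(z-1)^2$, which is the first inequality. Expansion at $z$ gives

$$0=\phi(1)\ge\phi(z)+\phi'(z)(1-z)+\tfrac12(1-z)^2\ge\phi(z)-\tfrac12\phi'(z)^2,$$

which is the second. □

Summing over the components of $v>0$ and taking square roots, we get

$$\|v^{r/2}-e\|\le\sqrt{r\Psi(v)}\le v_{\max}^{(1-p)/2}\,\sigma. \tag{7}$$

**Corollary 2.1** *If $\Psi(v)\ge1$, then $2\sigma\ge\Psi(v)^{p/r}$.*

*Proof* Let $R=\sqrt{r\Psi(v)}\ge1$. The first inequality in (7) gives $v_{\max}^{r/2}\le1+R\le2R$. The second then gives

$$R\le(2R)^{(1-p)/r}\sigma\le2\sigma R^{(1-p)/r}.$$

Hence $2\sigma\ge R^{2p/r}\ge\Psi(v)^{p/r}$. □

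## 3 Analysis of the Algorithm

### 3.1 Growth of the Barrier Function under an Update of $\mu$

Step 3 replaces $v$ by $w=v/\sqrt{1-\theta}$. One estimate will serve for both large and small $\theta$. Define

$$N:=\frac{(\sqrt n+\sqrt{2\tau})^2}{(1-\theta)^{r/2}}>n,\qquad L:=\tau+\theta\min\{N,\ q(N-n)\}. \tag{8}$$

**Lemma 3.1** *If $\Psi(v)\le\tau$, then $\Psi(w)\le L$.*

*Proof* By (7) and the triangle inequality, $\|v^{r/2}\|\le\sqrt n+\sqrt{2\tau}$. Hence the numbers $u_i=w_i^r$ have sum at most $N$.

With $k=(q-1)/r\ge0$, we have $w_i\psi'(w_i)=u_i-u_i^{-k}$. This is at most $u_i$. It is also at most $(k+1)(u_i-1)$, by the tangent-line inequality $u^{-k}\ge1-k(u-1)$. Summing over $i$, and then using $k+1\le q$ and $N>n$, we find

$$w^T\nabla\Psi(w)\le\min\{N,\ (k+1)(N-n)\}\le\min\{N,\ q(N-n)\}.$$

By convexity of $\Psi$,

$$\Psi(w)\le\Psi(v)+(w-v)^T\nabla\Psi(w)=\Psi(v)+\big(1-\sqrt{1-\theta}\big)\,w^T\nabla\Psi(w).$$

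Since $0<1-\sqrt{1-\theta}\le\theta$, the right-hand side is at most $L$. □

### 3.2 The Default Stepsize

Consider Step 5 at a strictly feasible point, and put $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. The first two equations of (2) give $d_x^Td_s=\Delta x^T\Delta s/\mu=0$. With the third equation, this yields

$$d_x+d_s=-\nabla\Psi(v),\qquad \|d_x\|^2+\|d_s\|^2=\sigma^2. \tag{9}$$

The new iterate satisfies the equality constraints, and

$$x_+=\frac xv(v+\tilde\alpha d_x),\qquad s_+=\frac sv(v+\tilde\alpha d_s),\qquad v_+^2=(v+\tilde\alpha d_x)(v+\tilde\alpha d_s). \tag{10}$$

**Lemma 3.2** *The vectors $x_+$ and $s_+$ are positive, and $\Psi(v_+)\le\Psi(v)-\frac14\tilde\alpha\sigma^2$.*

*Proof* If $v_i\le1$, then $v_i^{-q}=v_i^p-\psi'(v_i)\le1+\sigma$. If $v_i>1$, the same bound is trivial. Put $\ell=(1+2\sigma)^{-1/q}\le1$. The convex function $u^{-1/q}$ lies above its tangent at $u=1+2\sigma$, so for every $i$,

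$$v_i\ge(1+\sigma)^{-1/q}\ge\ell+\frac{\sigma}{q(1+2\sigma)^{1+1/q}}\ge\ell+\tilde\alpha\sigma.$$

Let $d$ be $d_x$ or $d_s$. Since $\|d\|\le\sigma$, all components remain at least $\ell$ on the segment from $v$ to $v+\tilde\alpha d$. In particular, $x_+>0$ and $s_+>0$.

For $t\ge\ell$, (5) gives $\psi''(t)\le(p+q)\ell^{-q-1}=1/\tilde\alpha$. By Taylor's theorem,

$$\Psi(v+\tilde\alpha d)\le\Psi(v)+\tilde\alpha\nabla\Psi(v)^Td+\tfrac12\tilde\alpha\|d\|^2.$$

We average this over the two choices of $d$. Using (10), (6) and (9), we obtain

$$\Psi(v_+)\le\tfrac12\big(\Psi(v+\tilde\alpha d_x)+\Psi(v+\tilde\alpha d_s)\big)\le\Psi(v)-\tfrac12\tilde\alpha\sigma^2+\tfrac14\tilde\alpha\sigma^2.\qquad\square$$

### 3.3 Decrease of the Barrier Function in an Inner Iteration

Each inner iteration lowers $\Psi^\gamma$ by at least a fixed amount.

**Lemma 3.3** *If $\Psi(v)\ge1$, then*

$$\Psi(v_+)^\gamma\le\Psi(v)^\gamma-\frac1{64qr}.$$

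*Proof* Corollary 2.1 gives $2\sigma\ge\Psi(v)^{p/r}\ge1$, and so $1+2\sigma\le4\sigma$. By Lemma 3.2 and (3),

$$\Psi(v)-\Psi(v_+)\ge\frac{\sigma^2}{4(p+q)(4\sigma)^{1+1/q}}=\frac{(4\sigma)^{1-1/q}}{64(p+q)}\ge\frac{\Psi(v)^{1-\gamma}}{64(p+q)}.$$

Since $u^\gamma$ is concave,

$$\Psi(v)^\gamma-\Psi(v_+)^\gamma\ge\gamma\Psi(v)^{\gamma-1}\big(\Psi(v)-\Psi(v_+)\big)\ge\frac\gamma{64(p+q)}=\frac1{64qr}.\qquad\square$$

## 4 Complexity of the Algorithm

All iterates are strictly feasible, by Lemma 3.2. Whenever Step 3 is entered we have $\Psi(v)\le\tau$, so $\Psi(v)\le L$ after the update of $\mu$, by Lemma 3.1. Step 5 is executed only when $\Psi(v)>\tau\ge1$. Since $\Psi\ge0$, Lemma 3.3 allows at most $64qrL^\gamma$ inner iterations per update.

After $j$ updates, $n\mu=n(1-\theta)^j\le n\exp(-j\theta)$. The total number of inner iterations is therefore at most

$$64\,q(p+1)\,L^\gamma\left\lceil\frac1\theta\log\frac n\epsilon\right\rceil. \tag{11}$$

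Because $\epsilon\le n/2$, the rounding costs at most a factor $2$. The two theorems below correspond to the two terms of the minimum in (8).

### 4.1 Iteration Bound for Large Updates

**Theorem 4.1** *Let $0\le p\le1$ and $q\ge1$. If $\theta\in(0,1)$ is a constant and $1\le\tau=O(n)$, then the algorithm of Fig. 1 finds an $\epsilon$-approximate solution of* (P) *and* (D) *in*

$$O\Big(q\,n^{\frac{p+q}{q(p+1)}}\log\frac n\epsilon\Big)$$

*iterations.*

*Proof* By (8), $N=O(n)$ and $L\le\tau+\theta N=O(n)$. Now apply (11). □

### 4.2 Iteration Bound for Small Updates

**Theorem 4.2** *Let $0\le p\le1$ and $q\ge1$. If $\theta=\Theta(1/\sqrt n)$, with $\theta$ bounded away from $1$, and $1\le\tau=O(1)$, then the algorithm of Fig. 1 finds an $\epsilon$-approximate solution of* (P) *and* (D) *in*

$$O\Big(q^2\sqrt n\log\frac n\epsilon\Big)$$

*iterations.*

*Proof* Since $(1-\theta)^{r/2}\ge1-\theta$,

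$$\theta(N-n)\le\frac{\theta\,(\theta n+2\sqrt{2n\tau}+2\tau)}{1-\theta}\le\frac{(\theta\sqrt n+\sqrt{2\tau})^2}{1-\theta}=O(1). \tag{12}$$

Thus $L=O(q)$, and (11) is $O(q^{1+\gamma}\sqrt n\log\frac n\epsilon)$, where $\gamma\le1$. □

The condition that $\theta$ stay away from $1$ is automatic for large $n$ and is implicit in [1]. The derivation of Theorem 4.2 in [1] also assumes $q\ge2-p$, which is not needed here.

*Remark 4.1* The explicit dependence on $\theta$ and $\tau$ in [1] is retained, up to absolute constants. From (8) and (12),

$$L\le\frac{2\theta n+5\tau}{(1-\theta)^{r/2}}\qquad\text{and}\qquad L\le\frac{3q(\theta\sqrt n+\sqrt\tau)^2}{1-\theta}.$$

These are at most $4$ and $6$ times the bounds (42) and (47) of [1], respectively. The factor $64$ in (11) takes the place of the factor $60$ there.

*Remark 4.2* The bound (11) also holds for any stepsize rule that preserves strict feasibility and lowers $\Psi$ at least as much as $\tilde\alpha$ does, since Lemma 3.3 then remains valid. Exact line search is an example.

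*Remark 4.3* The stopping rule $n\mu\le\epsilon$ controls the duality gap. At termination, (7) and $r\le2$ give

$$x^Ts=\mu\|v\|^2\le\mu\|v^{r/2}\|^{4/r}\le\mu(\sqrt n+\sqrt{2\tau})^4.$$

For $\tau=O(n)$, this is at most $Cn\epsilon$ for some constant $C\ge1$. Running the algorithm with accuracy $\epsilon/(Cn)$ therefore gives $x^Ts\le\epsilon$. For $\epsilon\le1/2$, this does not change the order of either iteration bound.

## 5 Conclusions

We have proved the large-update and small-update bounds of [1] for all $p\in[0,1]$ and $q\ge1$, with no change to the algorithm. The bounds are due to Bai et al., and our contribution is the shorter proof.

The simplification comes from Lemma 2.1, which restores strong convexity by a change of variable. Its lower bound controls the size of $v$, and with it the effect of an update of $\mu$. Its two bounds together show that the gradient of $\Psi$ is large enough to guarantee progress in each inner iteration. The argument uses the power form of (1), so it does not replace the general theory of [7] for other kernel functions.
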